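# Convex Surrogate Minimization with a Covariate-Dependent Link and a Rough Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** For binary classification with an unknown, three times differentiable link, Xiong, Shao and Wang obtain excess risk $n^{-4/5}$. They assume a continuously differentiable covariate density and solve a nonconvex equation. We drop all smoothness of the density, let the link depend on covariates, and use a bounded number of quadratic surrogate minimizations. If the link has smoothness $s>1$ in the index and in $m$ covariates, the excess risk is $O_p(n^{-2r})$ with $r=\min\{s/(2s+1),(m+s)/(3m+3)\}$. Under their smoothness assumption on the link this is $n^{-6/7}$, and it remains so for all $m\le6$. We prove that $r$ is the minimax exponent for every $m$. Thus the rate of smoothed maximum score survives a rough design exactly when $m\le2s$, and a new exponent, still above $1/3$, applies beyond that point. Unequal degrees of smoothness and asymptotic normality are also covered.

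**Key words and phrases:** Binary classification, heteroscedasticity, kernel weighting, maximum score, minimax rate.

## 1 Introduction

A subject with covariate vector $X\in\mathbb R^p$ is to be given a label $Y\in\{1,-1\}$. A rule $\psi$ is judged by its risk $R(\psi)=P(Y\ne\psi(X))$, which is smallest when $\psi$ is the sign of $E(Y|X)$. The rule has to be learned from $n$ independent copies of $(X,Y)$. We consider fixed $p$ and a linear optimal rule, and write $R(\beta)$ for the risk of $\mathrm{sign}(\beta^\top X)$.

Xiong, Shao and Wang (2019) study the model $P(Y=1|X)=g(\beta_0^\top X)$, where $g$ is an unknown distribution function with $g(0)=1/2$ and $g'(0)>0$. Their convex surrogate minimization (CSM) combines a truncated quadratic loss with kernel weights. Their Theorem 2 states asymptotic normality and the bound $R(\hat\beta)-R(\beta_0)=O_p(n^{-4/5})$. The latter assumes a bounded third derivative of $g$ and a continuously differentiable covariate density. As they point out, the weights make the computation nonconvex.

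We work in a larger model. Write $X=(1,Z^\top,T)^\top$ with $Z\in\mathbb R^d$, $d=p-2$, and put $W=(1,Z^\top)^\top$. Let $V$ consist of the first $m$ components of $Z$, where $0\le m\le d$. We normalize $\beta_0=(-\theta_0^\top,1)^\top$ and assume

$$E(Y|X)=G(T-\theta_0^\top W,\;V),\qquad G(0,v)=0,\quad uG(u,v)\ge0, \tag{1}$$

with $G$ unknown. The case $m=0$ contains the model above, with $G=2g-1$. For $m=d$, (1) says only that the optimal rule is linear, which is the median regression model of Manski (1985).

In Manski's model the maximum score estimator converges at the rate $n^{-1/3}$ (Kim and Pollard, 1990; see also Mukherjee, Banerjee and Ritov, 2021). Horowitz (1992, 1993) obtained the optimal rate $n^{-s/(2s+1)}$ when both the link and the conditional density of the index are suitably smooth. Later proposals include local polynomial smoothing (Chen and Zhang, 2015) and two-stage score criteria (Gao, Xu and Xu, 2020; Chen, Gao and Wen, 2025), some of which reach Horowitz's rate under their own regularity conditions. Root-$n$ rates are available for slopes when $m=0$ (Klein and Spady, 1993; Khan et al., 2021), and under distributional restrictions that make a fixed convex surrogate valid (Liu et al., 2026).

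For a density that is only bounded above and below, the general benchmarks for the excess risk are about $n^{-2/3}$ for empirical risk minimization and $n^{-2s/(2s+p-1)}$ for plug-in rules (Audibert and Tsybakov, 2007). To our knowledge, it has not been determined when Horowitz's rate survives such a design, or what replaces it when it does not.

This paper answers both questions. Suppose that $G$ has smoothness $s>1$ in $u$ and $s_k>0$ in $v_k$, and define

$$\mu=s\sum_{k=1}^m\frac1{s_k},\qquad r=\min\left\{\frac{s}{2s+1},\ \frac{\mu+s}{3\mu+3}\right\}. \tag{2}$$

Thus $\mu=m$ if all $s_k=s$. The first term gives the minimum exactly when $\mu\le2s$, and $r>1/3$ always. We construct a CSM estimator with error $O_p(n^{-r})$ and excess risk $O_p(n^{-2r})$, and prove that neither exponent can be increased. The lower bound matches in order when $\mu\le2s$. When $\mu>2s$ it matches up to a factor $n^{o(1)}$, which we do not determine.

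Several tools are borrowed. The kernel-weighted quadratic surrogate comes from Xiong, Shao and Wang (2019), and repeated Newton-type refinement was used for binary response by Chen et al. (2022). Least squares with very many nuisance regressors is studied by Cattaneo, Jansson and Newey (2018). Joint perturbation of a design and a regression function appears in Robins et al. (2009). Arguments based on nearby and isolated design points appear in Shen et al. (2020) and in subsequent work on variance estimation, which also uses two-scale corrections. Moment-matching priors are used by Lepski, Nemirovski and Spokoiny (1999) and, for the reciprocal function, by Wu and Yang (2019). What we add is a two-level kernel adapted to the decision boundary and a multiscale prior that hides a shift of that boundary.

Section 2 introduces the surrogate. Section 3 gives the estimator, its asymptotic properties and the lower bound. All proofs are in the Supplementary Material at the end.

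## 2 Convex Surrogates

### 2.1 Approximate validity of a quadratic surrogate

For a function of one variable, the $C^a$ norm is the largest of the suprema of the absolute derivatives of orders $0,\dots,k$ and the $(a-k)$-Hölder constant of the $k$th derivative, where $k=\lceil a\rceil-1$. Write $w=(1,z^\top)^\top$ and $\mathcal X=[0,1]^d\times[-2,2]$. We use the following conditions.

**(C1)** On $\mathcal X$, $(Z,T)$ has a density $f$ with $1/L\le f\le L$. Also $|\theta_0^\top w|\le1$ for $z\in[0,1]^d$.

**(C2)** On $[-4,4]\times[0,1]^m$, $G(u,v)/u\ge1/L$ for $u\ne0$. On this set, with the other variables fixed, $G$ has $C^s$ norm at most $L$ in $u$ and $C^{s_k}$ norm at most $L$ in $v_k$.

**(C3)** Everywhere $|G(u,v)|\le L|u|$, and $(Z,T)$ has a density satisfying $\int\|w\|^2\sup_tf(z,t)\,dz\le L$.

Only observations in $\mathcal X$ are used. Given a bound on $\theta_0$, the second part of (C1) is arranged by rescaling $T$. Condition (C3) serves only to convert estimation error into excess risk. Below, $c$ and $C$ are positive constants depending only on $d,s,s_1,\dots,s_m,L$, and all stochastic orders are uniform under the stated conditions.

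The loss $\varphi(a)=(1-a)^2$ satisfies $\varphi(Ya)=(Y-a)^2$, so its conditional risk is minimized at $E(Y|X)$. We therefore need a linear family of scores that approximates $G$ near the boundary. Let $\mathcal P$ be the space of polynomials in $(u,v)$ of degree at most $\bar s=\lceil\max(s,s_1,\dots,s_m)\rceil$ in each variable.

**Lemma 1.** *Assume (1) and (C2). Let $\delta\le1$, and let $Q\subset[0,1]^m$ be a box whose $k$th side is at most $\delta^{s/s_k}$. There is $P\in\mathcal P$ such that*

$$|G(u,v)-uP(u,v)|\le C|u|\,\delta^{s-1}\qquad\text{on }[-\delta,\delta]\times Q .$$

The error is proportional to $|u|$. This suggests fitting $P$ in a wide band, where each cell has enough observations, while locating the boundary in a narrow band, where the error is small.

### 2.2 The weighted risk and its minimizer

Consider a sample of size $N$, a current value $\theta$ and a bandwidth $h$. Put

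$$\delta=\max\{h,N^{-1/(\mu+1)}\},\qquad K(u)=\begin{cases}1,&|u|\le h,\\ (h/\delta)^2,&h<|u|\le\delta,\\ 0,&|u|>\delta.\end{cases} \tag{3}$$

Cut the $k$th side of $[0,1]^m$ into $\lceil\delta^{-s/s_k}\rceil$ equal pieces. This gives cells $Q_j$ with centers $v_j$ and volume of order $\delta^\mu$. For $m=0$ there is one cell. Let

$$U_i=T_i-\theta^\top W_i,\qquad \omega_i=K(U_i)1\{Z_i\in[0,1]^d\},\qquad I_j=\{i:\omega_i>0,\ V_i\in Q_j\}.$$

Given numbers $\kappa_j$, which will estimate $\partial_uG(0,v_j)$, we minimize

$$\sum_j\sum_{i\in I_j}\omega_i\,\varphi\big(Y_i\{U_iP_j(U_i,V_i)-\kappa_j\Delta^\top W_i\}\big) \tag{4}$$

over $\Delta\in\mathbb R^{d+1}$ and $P_j\in\mathcal P$. The weights are fixed, so this is a convex quadratic problem.

Within $I_j$, regress each component of $\kappa_jW_i$ on the functions $U_iP(U_i,V_i)$, $P\in\mathcal P$, with weights $\omega_i$. Call the residual vector $\tilde W_i$, and set

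$$M=\sum_i\omega_i\tilde W_i\tilde W_i^\top,\qquad \Omega=\sum_i\omega_i^2\tilde W_i\tilde W_i^\top .$$

When $M$ is invertible, the minimizing $\Delta$ is

$$\hat\Delta=-M^{-1}\sum_i\omega_i\tilde W_iY_i . \tag{5}$$

Otherwise we put $\hat\Delta=0$.

When $\delta>h$, the expected number of observations in a cell is bounded, and the $P_j$ are not estimated consistently. The next lemma shows that information of order $Nh$ about $\Delta$ nevertheless remains. Write $\omega_{(j)}=\sum_{i\in I_j}\omega_i$.

**Lemma 2.** *Assume (C1), $h\to0$ and $Nh\to\infty$. Let $\theta$ and $\kappa_j$ be nonrandom, with $|\theta^\top w|\le3/2$ on $[0,1]^d$ and $1/(2L)\le\kappa_j\le2L$. Then:*

*(a) with probability tending to one, $\sum_i\omega_i\le CNh$ and $cNh\,I\preceq\Omega\preceq M$;*

*(b) $\sum_j(|I_j|\,\omega_{(j)})^{1/2}=O_p(Nh)$;*

*(c) $\max_i\omega_i\|\tilde W_i\|=o_p\{(Nh)^{1/2}\}$.*

## 3 Applications in Semiparametric Models

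### 3.1 Method and theory

A crude starting value is enough. Put

$$n_0=\lfloor n/\log n\rfloor,\qquad \alpha=\min(1,s-1,s_1,\dots,s_m),\qquad \tau=n^{-\alpha/(d+4)},$$

and write $\eta(z,t)=E(Y|Z=z,T=t)$ and $\kappa(v)=\partial_uG(0,v)$.

1. Cut each side of $\mathcal X$ into $\lceil n^{1/(d+3)}\rceil$ equal pieces. Using the first $n_0$ observations, let $\hat\eta$ be the average label in each box, and zero in empty boxes.
2. At each $z\in\{0,e_1,\dots,e_d\}$, where the $e_k$ are the coordinate vectors, choose $\hat t(z)$ minimizing $|\hat\eta(z,\cdot)|$. Let $\theta^{(0)}$ solve the $d+1$ equations $\theta^\top w=\hat t(z)$. With $z=(v^\top,0)^\top$, set $\hat\kappa(v)=\tau^{-1/2}\hat\eta(z,\theta^{(0)\top}w+\tau^{1/2})$.
3. Starting at $\theta^{(0)}$, apply the update $\theta\mapsto\theta+\hat\Delta$, with $\kappa_j=\hat\kappa(v_j)$, on each of $k_0$ fresh blocks of $n_0$ observations. Apply it once more on all the remaining observations.

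Call the result $\hat\theta$, and put $\hat\beta=(-\hat\theta^\top,1)^\top$. For fixed $p$, $k_0$ and smoothness, the procedure takes $O(n)$ arithmetic operations.

**Lemma 3.** *Under (1), (C1) and (C2), with probability tending to one,*

$$\sup_{\mathcal X}|\hat\eta-\eta|\le\tau,\qquad \|\theta^{(0)}-\theta_0\|\le C\tau,\qquad \sup_v|\hat\kappa(v)-\kappa(v)|\le C\tau^{\alpha/2}.$$

If the sign of the coefficient of $T$ is unknown, the first bound shows that the sign of $\hat\eta(0,2)$ recovers it with probability tending to one.

**Theorem 1.** *Assume (1), (C1) and (C2). Let $r$ be as in (2), $h_*=n^{2r-1}$ and $n^{-1/3}\le h\le h_*$. Let $k_0$ be a sufficiently large constant, depending only on $d,s,s_1,\dots,s_m$. Then the following hold as $n\to\infty$.*

*(i) $\hat\theta-\theta_0=O_p\{(nh)^{-1/2}\}$.*

*(ii) If $h/h_*\to0$, then $\Omega^{-1/2}M(\hat\theta-\theta_0)$ converges in distribution to $N(0,I_{p-1})$, where $M$ and $\Omega$ come from the last update.*

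*(iii) If $h=h_*$, then $\hat\theta-\theta_0=O_p(n^{-r})$.*

*(iv) If $h=h_*$ and (C3) holds, then $R(\hat\beta)=R(\beta_0)+O_p(n^{-2r})$.*

Part (ii) gives confidence regions without estimating $f$. Its limit has dimension $p-1$ because the scale of $\beta_0$ has been fixed. Some such normalization is also needed in Theorem 2 of Xiong, Shao and Wang: their matrix $D$ is an integral of $xx^\top$ over the decision boundary, so $D\beta_0=0$.

### 3.2 Optimality of the rate

Let $\mathcal F$ be the class of distributions satisfying (1) and (C1)–(C3).

**Theorem 2.** *Let $L\ge L_0$, where $L_0$ depends only on $s$ and $d$. There are $c,C>0$ such that, with*

$$\epsilon_n=\begin{cases}c\,n^{-r},&\mu\le2s,\\ n^{-r}\exp\{-C(\log n\,\log\log n)^{1/2}\},&\mu>2s,\end{cases}$$

*we have, for all large $n$,*

$$\inf_{\tilde\theta}\sup_{\mathcal F}P(\|\tilde\theta-\theta_0\|\ge\epsilon_n)\ge\frac14,\qquad \inf_{\tilde\psi}\sup_{\mathcal F}P\{R(\tilde\psi)-R(\beta_0)\ge c\epsilon_n^2\}\ge\frac14 .$$

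*The infima are over all estimators and all classification rules based on the sample.*

Three cases illustrate the results.

**Example 1 (Single-index model).** Take $m=0$. A continuous positive density satisfies the density bounds in (C1). A monotone $g$ with $g'(0)>0$ and a bounded third derivative satisfies (C2) with $s=3$. The estimation error is then $O_p(n^{-3/7})$. With the tail condition (C3) in place of differentiability of $f$, the excess risk improves from $n^{-4/5}$ to the optimal $n^{-6/7}$.

**Example 2 (Heteroscedastic link).** Let $s=s_1=\dots=s_m=3$. The minimax exponent of the excess risk is as follows.

| $m$ | $0,\dots,6$ | $7$ | $8$ | $9$ | $m\to\infty$ |
|---|---|---|---|---|---|
| $2r$ | $6/7$ | $5/6$ | $22/27$ | $4/5$ | $2/3$ |

**Example 3 (Smoothness in the index only).** Let $m\ge1$ and drop smoothness in $v$ from (C2). The resulting class contains $\mathcal F$ for arbitrarily small $s_k$. By Theorem 2, no estimation exponent above $1/3$ is attainable, however large $s$ is.

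**Conclusion.** Without smoothness of the covariate density, the rate $n^{-s/(2s+1)}$ is attainable over $\mathcal F$ if and only if $\sum_k1/s_k\le2$. Otherwise the best exponent is $1/3+(s-1)/(3\mu+3)$. In both cases CSM attains the best exponent.

## Supplementary Material

### Proof of Lemma 1

On $[-\delta,\delta]\times Q$, let $\Pi_0,\dots,\Pi_m$ denote Lagrange interpolation at $\bar s+1$ equally spaced nodes in $u,v_1,\dots,v_m$, respectively. These operators have supremum norm at most $C$ and reproduce Taylor polynomials in their variable. Hence $\|G-\Pi_kG\|_\infty\le C\delta^s$ for each $k$. Since

$$1-\Pi_0\cdots\Pi_m=\sum_{k=0}^m\Pi_0\cdots\Pi_{k-1}(1-\Pi_k),$$

the polynomial $P_0=\Pi_0\cdots\Pi_mG$ satisfies $\|G-P_0\|_\infty\le C\delta^s$.

Fix $v$, and let $G_v$ be the Taylor polynomial of $G(\cdot,v)$ at zero of degree $\lceil s\rceil-1$. Then $G_v(0)=0$ and $|G(u,v)-G_v(u)|\le C|u|^s$. The polynomial $G_v-P_0(\cdot,v)$ is bounded by $C\delta^s$ on $[-\delta,\delta]$. By equivalence of norms on polynomials of bounded degree, its derivative is bounded there by $C\delta^{s-1}$. Therefore

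$$|G(u,v)-\{P_0(u,v)-P_0(0,v)\}|\le C|u|\delta^{s-1}.$$

The expression in braces equals $uP(u,v)$ for some $P\in\mathcal P$. ∎

### Proof of Lemma 2

For large $N$, the density of $(U,Z)$ lies between $1/L$ and $L$ on $[-\delta,\delta]\times[0,1]^d$. With probability tending to one, at most $CN\delta$ observations have positive weight, and at most $CNh$ of these have $|U_i|\le h$. This gives $\sum_i\omega_i\le CNh$. Since taking residuals reduces a weighted sum of squares, we also have

$$\sum_{i\in I_j}\omega_i\|\tilde W_i\|^2\le C\omega_{(j)}. \tag{6}$$

*Lower bound for $M$.* For a unit vector $\Delta$,

$$\Delta^\top M\Delta=\sum_j\kappa_j^2\min_{P\in\mathcal P}\sum_{i\in I_j}\omega_i\{\Delta^\top W_i-U_iP(U_i,V_i)\}^2. \tag{7}$$

We use two families of boxes. First, take a tensor grid in $(1/2,1)\times(0,1)^m$ with $\bar s+1$ nodes in each direction, and surround its nodes by small boxes. By continuity of the interpolation matrix, the boxes can be chosen so that the values of $P\in\mathcal P$ at any one point from each box bound $P$ on $[-1,1]\times[0,1]^m$, up to a fixed factor. The images of these boxes under rescaling to $[-\delta,\delta]\times Q_j$ will be called the *anchors* of cell $j$.

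Second, choose small cubes $E_0,\dots,E_d\subset[0,1]^d$ at the vertices $0,e_1,\dots,e_d$. Because the corresponding vectors $w$ form a basis, we can arrange that every unit $\Delta$ satisfies $|\Delta^\top w|\ge c_1$ throughout at least one $E_l$, for a constant $c_1\in(0,1]$.

Split the sample into groups of size $N'=\lfloor\delta^{-\mu-1}\rfloor\le N$, ignoring any remainder. There are at least $N\delta^{\mu+1}/2$ groups. Call a pair (group, cell $j$) *$l$-complete* if the members of the group in $I_j$ include one in every anchor, and one with $Z_i\in E_l$ and $|U_i|\le c_0h$. The constant $c_0\le1$ is chosen next.

Take $l$ corresponding to $\Delta$, an $l$-complete pair, and any $P$. If the pair contributes at most 1 to the inner sum in (7), then at each anchor observation

$$|P(U_i,V_i)|\le\frac2\delta\Big(\|W_i\|+\frac\delta h\Big)\le\frac Ch .$$

Hence $|P|\le C_1/h$ on $[-\delta,\delta]\times Q_j$, with $C_1$ not depending on $c_0$. Choose $c_0\le c_1/(2C_1)$. The observation with $Z_i\in E_l$ and $|U_i|\le c_0h$ then contributes at least $c_1^2/4$. So in every case the pair contributes at least $c_1^2/4$. If $S_l$ is the number of $l$-complete pairs, it follows that $M\succeq c(\min_lS_l)I$.

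At least $c\delta^{-\mu}$ cells lie in the projection of $E_l$ onto the first $m$ coordinates. In such a cell, an observation hits a given anchor with probability at least $c\delta^{\mu+1}$, and meets the last requirement with probability at least $ch\delta^\mu$. Assign a separate fixed fraction of the group to each requirement. Independence then shows that the pair is $l$-complete with probability at least $ch/\delta$. Thus $ES_l\ge cNh$.

Different groups are independent. Within a group, the completeness indicators are increasing functions of disjoint sets of multinomial counts. Such functions have nonpositive covariances, because the multinomial distribution is negatively associated (Joag-Dev and Proschan, 1983). Hence $\mathrm{Var}(S_l)\le ES_l$. By Chebyshev's inequality, $M\succeq cNh\,I$ with probability tending to one.

*Bounds for $\Omega$.* Let $x=\Delta^\top M\Delta$ and $y=\Delta^\top\Omega\Delta$ for a unit $\Delta$. By (3), $(h/\delta)^2x\le y\le x$. Orthogonality of residuals gives

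$$x=\sum_j\sum_{i\in I_j}\omega_i(\Delta^\top\tilde W_i)\kappa_j\Delta^\top W_i .$$

Applying the Cauchy–Schwarz inequality separately to $|U_i|\le h$ and $|U_i|>h$ yields

$$x\le C(yNh)^{1/2}+C(xNh\cdot h/\delta)^{1/2}.$$

Recall that $x\ge cNh$. If $h/\delta$ is below a small constant, the last term is at most $x/2$, and so $y\ge cNh$. Otherwise $y\ge(h/\delta)^2x\ge cNh$. This proves (a).

*Part (b).* If $\delta=h$, the sum is $\sum_j|I_j|=O_p(Nh)$. Otherwise $N\delta^{\mu+1}=1$, and the sum is at most $\sum_j|I_j|\sum_{i\in I_j}\omega_i^{1/2}$. Given observation $i\in I_j$, the mean of $|I_j|$ is at most $1+CN\delta^{\mu+1}\le C$. Since $E\omega_i^{1/2}\le Ch$, the sum has mean at most $CNh$.

*Part (c).* If $m\ge1$, then

$$E\sum_j\omega_{(j)}^2\le CNh+C(Nh)^2\delta^\mu=o\{(Nh)^2\}.$$

Thus $\max_j\omega_{(j)}=o_p(Nh)$, and (6) gives (c).

If $m=0$, then $\delta=h$ for large $N$, and with probability tending to one each anchor contains at least $cNh$ observations. In each regression defining $\tilde W_i$, the fitted values $U_iP(U_i)$ have sum of squares at most $CNh$. Each anchor therefore contains a point where $|P|\le C/h$. It follows that all fitted values, and hence all $\tilde W_i$, are bounded by $C$. ∎

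### Proof of Lemma 3

The function $\eta$ is $\alpha$-Hölder on $\mathcal X$ with constant $C$. By the Chernoff bound, with probability tending to one every box contains at least $cn^{2/(d+3)}/\log n$ observations. Hoeffding's inequality, applied given the covariates, and a union bound then give

$$\sup|\hat\eta-\eta|\le Cn^{-\alpha/(d+3)}+Cn^{-1/(d+3)}\log n\le\tau$$

with probability tending to one.

On this event $|\hat\eta(z,\hat t(z))|\le|\hat\eta(z,\theta_0^\top w)|\le\tau$, so $|\eta(z,\hat t(z))|\le2\tau$. By (C2), $|\hat t(z)-\theta_0^\top w|\le2L\tau$, which proves the second bound.

Since $\partial_uG$ is $\alpha$-Hölder in $u$,

$$|G(u,v)/u-\kappa(v)|\le C|u|^\alpha. \tag{8}$$

The first two bounds give $\hat\kappa(v)=\tau^{-1/2}\{G(\tau^{1/2},v)+O(\tau)\}$. The third now follows from (8). ∎

### Proof of Theorem 1

Consider one update, with sample size $N\in[n_0,n]$, and condition on all earlier blocks. Suppose that the event of Lemma 3 holds and that $\Delta_0=\theta_0-\theta$ satisfies $\|\Delta_0\|\le C\tau$. Lemma 2 then applies.

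Taking $u=\|v-v'\|^{\alpha/2}$ in (8) shows that $|\kappa(v)-\kappa(v')|\le C\|v-v'\|^{\alpha^2/2}$ when $\|v-v'\|\le1$. Also $\delta\le\max\{n^{-1/(2s+1)},n_0^{-1/(\mu+1)}\}$, so $\delta$, $\tau$ and the cell diameters are bounded by negative powers of $n$. Hence there is $c_*>0$, depending only on $d$ and the smoothness indices, such that

$$|\partial_uG(u,v)-\kappa_j|\le Cn^{-c_*}\qquad\text{for }|u|\le\delta+C\tau,\ v\in Q_j .$$

We have $E(Y_i|X_i)=G(U_i-\Delta_0^\top W_i,V_i)$. The mean value theorem and Lemma 1 give, for $i\in I_j$,

$$Y_i=U_iP_j^0(U_i,V_i)-\kappa_j\Delta_0^\top W_i+\varepsilon_i+\rho_i+\rho_i'.$$

Here $P_j^0\in\mathcal P$, $\varepsilon_i=Y_i-E(Y_i|X_i)$, $|\rho_i|\le C|U_i|\delta^{s-1}$ and $|\rho_i'|\le Cn^{-c_*}\|\Delta_0\|$. Substituting in (5) and using orthogonality of residuals, we obtain

$$M(\theta+\hat\Delta-\theta_0)=-\sum_i\omega_i\tilde W_i(\varepsilon_i+\rho_i+\rho_i'). \tag{9}$$

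Given the covariates, the sum involving $\varepsilon_i$ is centered and has covariance at most $\Omega$. By (6) and Lemma 2(a), it is $O_p\{(Nh)^{1/2}\}$.

The kernel satisfies $K(u)u^2\le h^2$. Applying the Cauchy–Schwarz inequality within each cell, followed by (6) and Lemma 2(b), gives

$$\Big\|\sum_i\omega_i\tilde W_i\rho_i\Big\|\le Ch\delta^{s-1}\sum_j(|I_j|\omega_{(j)})^{1/2}=O_p(Nh\cdot h\delta^{s-1}). \tag{10}$$

By (6) and Lemma 2(a), with probability tending to one,

$$\Big\|\sum_i\omega_i\tilde W_i\rho_i'\Big\|\le CNh\,n^{-c_*}\|\Delta_0\|. \tag{11}$$

Therefore

$$\|\theta+\hat\Delta-\theta_0\|\le O_p\{(Nh)^{-1/2}+h\delta^{s-1}\}+Cn^{-c_*}\|\Delta_0\|. \tag{12}$$

By (2),

$$h_*=\min\big\{n^{-1/(2s+1)},\ n^{-(\mu+3-2s)/(3\mu+3)}\big\}.$$

For $h\le h_*$ this implies

$$nh^3\max\{h,n^{-1/(\mu+1)}\}^{2s-2}\le(h/h_*)^3. \tag{13}$$

In each of the first $k_0$ updates, the $O_p$ term in (12) is thus $O_p\{(\log n)^C(nh)^{-1/2}\}$. This is $o_p(\tau)$, because $(nh)^{-1/2}\le n^{-1/3}$ and $\tau\ge n^{-1/4}$. By induction, every update starts within $C\tau$ of $\theta_0$ with probability tending to one.

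If $k_0\ge1/(2c_*)$, iterating (12) shows that the error before the last update is $O_p\{(\log n)^C(nh)^{-1/2}\}$. In the last update $N/n\to1$, and the final term of (12) is $o_p\{(nh)^{-1/2}\}$. Together with (13), this proves (i), and hence (iii).

For (ii), multiply (9) by $\Omega^{-1/2}$. By Lemma 2(a) and (13), the terms (10) and (11) contribute $o_p(1)$. Given the covariates and the earlier blocks, the vectors $\Omega^{-1/2}\omega_i\tilde W_i\varepsilon_i$ are independent and centered. They are uniformly $o_p(1)$ by Lemma 2(c). Their covariances sum to $I+o_p(1)$, because $\mathrm{Var}(\varepsilon_i|X_i)=1-O\{(\delta+\tau)^2\}$ whenever $\omega_i>0$. The Lindeberg theorem gives (ii).

Finally, the excess risk is the integral of $|E(Y|X)|$ over the set where the rule differs from the optimal one. On that set $T$ lies between $\theta_0^\top W$ and $\hat\theta^\top W$. By (C3),

$$R(\hat\beta)-R(\beta_0)\le\frac L2\int\{(\hat\theta-\theta_0)^\top w\}^2\sup_tf(z,t)\,dz\le\frac{L^2}2\|\hat\theta-\theta_0\|^2 .$$

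This proves (iv). ∎

### Proof of Theorem 2

*Step 1: Reduction to testing.* Let the components of $Z$ outside $V$ be uniform on $[0,1]$ and independent of everything else. We suppress them and write $x=(t,v)$. Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to 1 on $[-1/2,1/2]$ and to 0 outside $(-1,1)$. For $\epsilon\to0$ and $\sigma=\pm1$, put

$$H=\epsilon^{1/s},\qquad u_\sigma(t)=t-\sigma\epsilon\chi(t/H),\qquad \eta_\sigma(x)=u_\sigma(t)A(x),$$

where $A=1/10+o(1)$ uniformly. The function $u_\sigma$ vanishes at $\sigma\epsilon$ and has derivative $1+o(1)$. Its $C^s$ norm on $[-5,5]$ is bounded in terms of $s$.

Thus $\eta_\sigma$ has the form (1), with $\theta_0=(\sigma\epsilon,0,\dots,0)^\top$ and $G(u,v)=\eta_\sigma(u+\sigma\epsilon,v)$ for $|u|\le4$. Extend $G$ constantly in $u$ on each side of this interval, so that $|G|\le1/2$. Our densities will be $1/4+o(1)$ on $\mathcal X$ and zero elsewhere. For $L\ge L_0(s,d)$ and large $n$, such a distribution belongs to $\mathcal F$ provided that the coordinatewise Hölder norms of $u_\sigma(A-1/10)$ tend to zero.

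It suffices to find a prior on these distributions for each $\sigma$, with $\epsilon\ge\epsilon_n$, such that the two mixture laws of the sample are within $1/2$ in total variation. Every test of $\sigma$ then has error probability at least $1/4$ under one of the priors. An estimator with error less than $\epsilon$ identifies $\sigma$, which gives the first claim. On the strip $|t|<\epsilon/2$, $\eta_\sigma$ has sign $-\sigma$ and absolute value at least $c\epsilon$. A rule with excess risk below a small multiple of $\epsilon^2$ must therefore equal $-\sigma$ on more than half of the strip by volume. It too identifies $\sigma$, which gives the second claim.

If $\mu\le2s$, take $A=1/10$ and the uniform design. The Kullback–Leibler divergence is at most $CnH\epsilon^2$, so Pinsker's inequality allows $\epsilon=cn^{-s/(2s+1)}$. From now on assume $\mu>2s$.

*Step 2: Matching moments.* Put $\ell=\log n$, $a=\ell^{-2}$ and $J=\lceil(\ell/\log\ell)^{1/2}\rceil$. For $i=0,\dots,J$, let $\lambda_i=1+ai/J$. Let $(\Lambda,B)$ take the value $(\lambda_i,(-1)^i)$ with probability proportional to $\binom Ji\lambda_i^{-2}$. A difference of order $J$ annihilates polynomials of lower degree, so

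$$E(\Lambda^kB)=0\qquad(2\le k\le J). \tag{14}$$

The identity

$$\sum_{i=0}^J(-1)^i\binom Ji\lambda_i^{-1}=\frac{J!\,(a/J)^J}{\prod_i\lambda_i}$$

shows that $b=E(\Lambda B)/E\Lambda$ satisfies $\{a/(4e)\}^J\le b\le1$.

Define $\delta_0$, $h_0$ and $\epsilon$ by

$$n\delta_0^{\mu+1}=n^{-2/J},\qquad \epsilon=a^2b\,h_0\delta_0^{s-1},\qquad nh_0\epsilon^2=c_2, \tag{15}$$

where $c_2$ is a small constant. Then $\epsilon^3=c_2a^2b\,\delta_0^{s-1}/n$, and hence

$$\epsilon\ge n^{-r}\exp\{-C(\ell\log\ell)^{1/2}\}.$$

*Step 3: The regression functions.* Put $h_l=2^lh_0$ and $\delta_l=2^{-l/(s-1)}\delta_0$. We use the levels $l\ge0$ with $h_l<H$, of which there are $O(\ell)$. By (15), $h_l\delta_l^{s-1}=\epsilon/(a^2b)$. Thus $\delta_l^{s-1}\ge H^{s-1}/a^2$, so $\delta_l\ge2H$ for large $n$.

At level $l$, cover $[0,1]^m$ by a grid of disjoint boxes with sides $\delta_l^{s/s_k}$. Index all pairs (level, box) by $j$. For a level-$l$ box $Q$ with center $\bar v$, define

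$$\phi_j(x)=a\,\delta_l^{s-1}\chi\Big(\frac t{2\delta_l}\Big)\prod_{k=1}^m\chi\Big(\frac{v_k-\bar v_k}{\delta_l^{s/s_k}}\Big),$$

$$\mathcal C_j=\{h_l\le|t|<2h_l\}\times Q,\qquad \mathcal S_j=[-2\delta_l,2\delta_l]\times2Q,$$

where $2Q$ is the concentric box with doubled sides. The function $\phi_j$ vanishes outside $\mathcal S_j$ and equals $a\delta_l^{s-1}$ on the *core* $\mathcal C_j$. The cores are disjoint and cover $\{h_0\le|t|<H\}\times[0,1]^m$. A point belongs to at most $3^m$ sets $\mathcal S_j$ at each level.

For independent uniform signs $\zeta_j$, put

$$A=\frac1{10}+\sum_j\zeta_j\phi_j,\qquad A_{-j}=A-\zeta_j\phi_j .$$

Then $A=1/10+o(1)$. The function $y\mapsto u_\sigma(\delta_ly)/\delta_l$ has bounded $C^s$ norm on $[-3,3]$. Hence $u_\sigma\phi_j$ is $a\delta_l^s$ times a function with bounded coordinatewise Hölder norms in the variables $t/\delta_l$ and $v_k/\delta_l^{s/s_k}$. In the original variables these norms are at most $Ca$. By bounded overlap, the norms of $u_\sigma(A-1/10)$ are $O(a\ell)=o(1)$, as Step 1 requires.

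*Step 4: The designs and priors.* Define

$$\varrho_j(x)=\frac{\epsilon\chi(t/H)A_{-j}(x)}{t\,\phi_j(x)}\quad\text{on }\mathcal C_j,\qquad \varrho_j=0\quad\text{elsewhere}.$$

This function involves neither $\sigma$ nor $\zeta_j$, and $|\varrho_j|\le\epsilon/(h_la\delta_l^{s-1})=ab$. On $\mathcal C_j$,

$$u_\sigma(t)\{A_{-j}+\sigma\varrho_j\phi_j\}=tA_{-j}-\epsilon\chi(t/H)\varrho_j\phi_j, \tag{16}$$

and the right side does not depend on $\sigma$.

Let $(\Lambda_j,B_j)$ be independent copies of $(\Lambda,B)$, independent of the signs, and set

$$q_\sigma(x)=\prod_{j:\,x\in\mathcal S_j}\Lambda_j\{1+\sigma\zeta_jB_j\varrho_j(x)/b\}.$$

There are $O(\ell)$ factors, each $1+O(a)$, so $q_\sigma=1+o(1)$ uniformly. Take $q_\sigma/\int q_\sigma$ as the design density on $[-2,2]\times[0,1]^m$. Every realization of $(\zeta_j,\Lambda_j,B_j)_j$ now gives a member of $\mathcal F$.

As the prior for $\sigma$, use the product law of these variables reweighted in proportion to $(\int q_\sigma)^n$. The reweighting cancels the normalizing constants of the $n$ design densities. Relative to the product law of the latent variables, the joint density of latent variables and sample is therefore proportional to

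$$\prod_{i=1}^nq_\sigma(x_i)\,\frac{1+y_i\eta_\sigma(x_i)}2 . \tag{17}$$

*Step 5: Cancellation.* Let $\mathcal E$ be the event that no $\mathcal S_j$ contains more than $J$ design points. If it fails, some design point has $J$ others in a box of fixed shape and volume $C\delta_0^{\mu+1}$ centered at that point. Under either mixture,

$$P(\mathcal E^c)\le n(Cn\delta_0^{\mu+1})^J=C^J/n\to0 .$$

Fix a design in $\mathcal E$ and integrate (17) over all $(\Lambda_j,B_j)$. If $\mathcal S_j$ contains $k$ points, index $j$ produces the factor

$$E\Big[\Lambda^k\prod_{i:\,x_i\in\mathcal S_j}\{1+\sigma\zeta_jB\varrho_j(x_i)/b\}\Big].$$

For $k=0$ this is 1. For $2\le k\le J$, (14) removes every term of odd degree in $B$, so the factor does not depend on $\sigma\zeta_j$. For $k=1$ it is $(E\Lambda)\{1+\sigma\zeta_j\varrho_j(x_i)\}$.

Call $j$ *private* if $\mathcal S_j$ contains exactly one design point and that point lies in $\mathcal C_j$. Call the point its *owner*. Only private indices produce factors that depend on $\sigma$.

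Let $j$ be private with owner $x_i$. No other design point lies in $\mathcal S_j$, and $\varrho_{j'}(x_i)=0$ for $j'\ne j$ because the cores are disjoint. Hence $\zeta_j$ occurs only in

$$\{1+\sigma\zeta_j\varrho_j(x_i)\}\,\frac{1+y_iu_\sigma(t_i)\{A_{-j}(x_i)+\zeta_j\phi_j(x_i)\}}2 .$$

This expression involves no other private sign, since a private $j'$ with $x_i\in\mathcal S_{j'}$ would have $x_i\in\mathcal C_{j'}$. Its average over $\zeta_j$ is

$$\frac{1+y_iu_\sigma(t_i)\{A_{-j}(x_i)+\sigma\varrho_j(x_i)\phi_j(x_i)\}}2,$$

which is free of $\sigma$ by (16).

Now reveal the non-private signs along with the sample. This can only increase total variation. The factorization just obtained shows that, conditionally on $\mathcal E$:

1. The design and the revealed signs have the same joint law for both values of $\sigma$.
2. Given these, the labels are independent, and each owner's label has the same mean for both values of $\sigma$.
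3. Every other label has mean $\eta_\sigma(x_i)\in[-1/2,1/2]$. The two means agree if $|t_i|\ge H$ and differ by at most $\epsilon$ otherwise.

*Step 6: Counting the remaining points.* Let $N^\circ$ be the number of non-owners with $|t_i|<H$. By Step 5, the Kullback–Leibler divergence between the two conditional laws is at most $C\epsilon^2E(N^\circ|\mathcal E)$.

A point counted by $N^\circ$ either has $|t_i|<h_0$, or lies in a core $\mathcal C_j$ while another point lies in $\mathcal S_j$. Under each member of the family the design points are independent with bounded density. Thus, under either mixture,

$$EN^\circ\le Cnh_0+C\sum_lnh_l\cdot n\delta_l^{\mu+1}\le Cnh_0\Big\{1+\sum_{l\ge0}2^{\,l\{1-(\mu+1)/(s-1)\}}\Big\}\le Cnh_0 .$$

Here we used $n\delta_0^{\mu+1}\le1$ and $\mu>2s$. By (15), the divergence is at most $Cc_2$. Pinsker's inequality and $P(\mathcal E^c)\to0$ bound the total variation between the mixtures by $Cc_2^{1/2}+o(1)$. This is at most $1/2$ for small $c_2$ and large $n$. ∎
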